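# Nearly Tight Bounds for Compressing the Gaussian Affinity Matrix of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hunter and Strohmer bounded the change in the normalized Gaussian affinity matrix of $N$ points when each point is replaced by $m$ linear measurements. We determine how small this change can be made. For $m\le N/1024$, the worst-case spectral norm error of the best $m$-dimensional representation is
$$\min\{m^{-1/2},\ N^{1/2}m^{-3/2}\}$$
up to powers of $\log N$. The upper bound holds for every data set and uses a linear map chosen from the data. For $m$ polynomially larger than $\sqrt N$, it is polynomially smaller than the best possible distortion of pairwise distances. The lower bound holds for arbitrary nonlinear maps, on 3-sparse data with two clusters and a constant eigengap. In particular, the dimension needed for error $N^{-1/2}$ lies between constant multiples of $N^{2/3}$ and $N^{2/3}\log N$. For linear maps we also determine the Frobenius norm error up to logarithmic factors, and we improve the bound on the spectral coordinates.

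## I. Introduction

Spectral clustering groups data by the leading eigenvectors of an affinity matrix $A$. Hunter and Strohmer [1] studied the matrix $\tilde A$ obtained when the points are first compressed to $m$ dimensions. Their analysis passes from the distances to the affinity matrix, and from there to the eigenvectors. With sparsity and diameter held fixed, it bounds $\|\tilde A-A\|_F$ by about $Nm^{-1/2}$.

The rate $m^{-1/2}$ comes from the first step, and for pairwise distances it cannot be improved. The affinity matrix, however, is less demanding than the list of all distances. Each point spreads one unit of weight over its neighbors, so it is sensitive to only a few changes of the metric. This raises the question of how accurately $A$ can be reproduced in $m$ dimensions by any method.

We answer this question up to logarithmic factors, for the Gaussian kernel with unit diagonal used in [1] and for $m\le N/1024$. The optimal worst-case spectral norm error decays like $m^{-1/2}$ until $m\approx\sqrt N$, and like $N^{1/2}m^{-3/2}$ afterwards. A data-dependent linear map attains this rate, and no nonlinear map does better. Since our map is computed from the data, it is a method of compression and not of acquisition. The lower bound applies to both.

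Section II reviews earlier work and the tools we use. Section III summarizes the results. Section IV constructs the measurements and bounds the error in the spectral coordinates. Section V proves the lower bounds.

## II. Background

### A. Spectral clustering

We absorb the bandwidth into the data $x_1,\dots,x_N\in\mathbb R^n$ and set
$$W_{ij}=e^{-\|x_i-x_j\|^2},\qquad d_i=\sum_{j=1}^N W_{ij},\qquad P=D^{-1}W,\qquad A=D^{-1/2}WD^{-1/2},$$
where $D=\operatorname{diag}(d_i)$. Then $d_i\ge1$, $\|A\|=1$, and
$$A_{ij}=\sqrt{P_{ij}P_{ji}},\qquad W_{ij}=\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}}.\tag{1}$$
A tilde marks the same objects built from compressed points $y_1,\dots,y_N\in\mathbb R^m$. The eigenvalues of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$. The spectral coordinates are the rows of the matrix $V_k$ of its first $k$ eigenvectors.

We use the Davis–Kahan theorem [2] in the following form. If $\tilde\lambda_{k+1}\le\lambda_k-\gamma$ with $\gamma>0$, then some orthogonal $Q$ satisfies
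$$\|\tilde V_k-V_kQ\|\le\sqrt2\,\|(\tilde A-A)V_k\|/\gamma.\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $N\ge3$, and $L=\ln N$. The letters $C,c$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

### B. Measurements that preserve distances

Theorem 8 and Corollary 10 of [1] give
$$\|\tilde A-A\|_F\le 4N\delta\max_{i,j}\|x_i-x_j\|^2$$
when squared distances have sufficiently small relative error $\delta$. The restricted isometry property and the Johnson–Lindenstrauss lemma [3] both supply $\delta\approx m^{-1/2}$, up to sparsity or logarithmic factors. For $m\le N/2$, no embedding has worst-case distortion of smaller order than $m^{-1/2}$ [4]. See [5], [6], [7] for the optimal dimension in that problem.

Dimension bounds for related tasks are also quadratic in the inverse accuracy. Examples are $k$-means costs [8], Gaussian kernel distances [9] and kernel density estimates [10]. The lower bounds for distances do not transfer directly to $A$, because an approximation of $A$ need not determine the individual distances.

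### C. Rank reduction and Gaussian estimates

Barvinok [11] and Pataki [12] showed that a feasible system of $q$ linear equations in a positive semidefinite matrix has a solution of rank $O(\sqrt q)$. Applied to all pairwise distances, this gives no compression. We will keep about $m^2$ selected equations exact and let the others fluctuate as they would under a random projection.

The proof that this is possible, Lemma 1, adapts Rothvoss's argument for partial colorings [13] to the spectral norm ball. Reducing the dimension in stages also appears in Alon and Klartag [6]. Our lower bounds end with a rank argument of the kind used in [4]. The new ingredients are the choice of equations in Lemma 2 and the construction in Section V-B.

We use three standard facts.

**(G1)** If $\gamma$ is standard Gaussian in $\mathbb R^d$, then $\Pr(\|\gamma\|>\sqrt d+t)\le e^{-t^2/2}$. If $\Pr(\gamma\in K)\ge1/2$, then $\Pr(\operatorname{dist}(\gamma,K)>t)\le e^{-t^2/2}$ [14].

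**(G2)** A symmetric $N\times N$ matrix $M$ with centered, jointly Gaussian entries satisfies $\mathbb E\|M\|\le\sqrt{2\ln(2N)\,\|\mathbb EM^2\|}$ [15]. The diagonal case bounds a maximum of Gaussian variables.

**(G3)** Let $\mathcal S_r$ be the symmetric $r\times r$ matrices with the Frobenius inner product. Let $\Gamma$ be $r^{-1/2}$ times a standard Gaussian element of $\mathcal S_r$. Then $\mathbb E\|\Gamma\|\le2$. As $r\to\infty$, the eigenvalue distribution of $\Gamma$ converges in probability to the semicircle law on $[-\sqrt2,\sqrt2]$ [16].

We write $\Gamma_{\mathcal F}$ for the orthogonal projection of $\Gamma$ onto a subspace $\mathcal F$.

## III. Spectral Clustering on Optimally Compressed Data

Define
$$\mathcal E(N,m)=\sup_{x_1,\dots,x_N}\ \inf_{y_1,\dots,y_N\in\mathbb R^m}\|\tilde A-A\|,\qquad \varphi(m)=\min\{m^{-1/2},N^{1/2}m^{-3/2}\},$$
where the data may lie in any dimension. Since the points $y_i$ are unrestricted, the infimum covers nonlinear maps and any retuning of the bandwidth.

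For $1\le m\le N/1024$, Theorems 3 and 6 give
$$c\min\Big\{\frac1{L\sqrt m},\frac{\sqrt N}{m^{3/2}}\Big\}\ \le\ \mathcal E(N,m)\ \le\ C\Big(L^{3/2}\varphi(m)+\frac{L^3}{m}\Big).$$
Since $1/m\le\varphi(m)$, the two sides agree up to a power of $L$. Within this range, error $\epsilon$ therefore requires and can be achieved with dimension $\min\{\epsilon^{-2},(N/\epsilon^2)^{1/3}\}$, up to logarithmic factors.

For linear maps, Theorems 3 and 5 show that the optimal Frobenius error is $\sqrt N\varphi(m)$, again up to logarithmic factors. Thus the rate $Nm^{-1/2}$ of [1] can be improved to $\min\{\sqrt{N/m},\,Nm^{-3/2}\}$ and no further.

These lower bounds concern the whole affinity matrix. Corollary 4 shows that a few eigenvectors can be preserved more accurately. We do not claim that its rate is optimal.

## IV. Robustness Under Data-Dependent Measurements

### A. Removing a fraction of the dimensions

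**Lemma 1.** *There is $c_0>0$ such that the following holds for all sufficiently large $r$. Let $\mathcal H\subset\mathcal S_r$ be a subspace of codimension at most $c_0r^2$. Let $\nu$ be a seminorm on $\mathcal H$ with $\mathbb E\nu(\Gamma_{\mathcal H})\le1$. Then some $G\in\mathcal H$ satisfies*
$$\|G\|\le1,\qquad \nu(G)\le4,\qquad \operatorname{rank}(I+G)\le(1-c_0)r.$$

*Proof.* Distances in this proof are Frobenius distances. Put $p=\lceil2c_0r\rceil$ and
$$K=\{G\in\mathcal H:\nu(G)\le4,\ \|G\|\le8\}.$$
For any subspace $\mathcal F\subset\mathcal H$, Jensen's inequality gives $\mathbb E\nu(\Gamma_{\mathcal F})\le1$ and $\mathbb E\|\Gamma_{\mathcal F}\|\le2$. By Markov's inequality, $\Pr(\Gamma_{\mathcal F}\in K)\ge1/2$.

Let $\mathcal N$ be a $1/16$-net, in spectral norm, of the spectral unit ball of $\mathbb R^{r\times p}$, with $|\mathcal N|\le33^{rp}$. For $S_0\in\mathcal N$, the subspace
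$$\mathcal F(S_0)=\{G\in\mathcal H:GS_0=0\}$$
has codimension at most $2rp$ in $\mathcal S_r$. Apply (G1) with $t=3\sqrt{rp}$ in this subspace and in its orthogonal complement. Except with probability $2\cdot33^{rp}e^{-4.5rp}=o(1)$,
$$\operatorname{dist}(\Gamma,K\cap\mathcal F(S_0))\le8\sqrt p\qquad\text{for all }S_0\in\mathcal N.\tag{3}$$
By (G3) there is an absolute $a>0$ such that, with probability tending to one,
$$\operatorname{dist}(\Gamma,\{G:\|G\|\le1\})^2=\sum_i(|\lambda_i(\Gamma)|-1)_+^2\ge ar.\tag{4}$$
Choose $c_0\le1/4$ so that $64p<ar$ for large $r$, and fix $\Gamma$ satisfying (3) and (4).

Let $G_*$ be the point of $K\cap\{\|G\|\le1\}$ nearest to $\Gamma$. Suppose it has fewer than $p$ eigenvalues of modulus one. Let the columns of $S$ be $p$ orthonormal eigenvectors of $G_*$, including all those with eigenvalue $\pm1$. Choose $S_0\in\mathcal N$ within $1/16$ of $S$. By (3) and (4), some $G_1\in K\cap\mathcal F(S_0)$ is strictly closer to $\Gamma$ than $G_*$ is. Moreover,
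$$\|G_1S\|=\|G_1(S-S_0)\|\le1/2.$$

Consider $G_\theta=(1-\theta)G_*+\theta G_1\in K$ for small $\theta>0$. Write $I\pm G_\theta$ in blocks with respect to the range of $S$ and its complement. The first diagonal block is at least $(\theta/2)I$. The second is at least a positive multiple of $I$ independent of $\theta$. The off-diagonal block has norm at most $\theta/2$. Taking Schur complements shows that $\|G_\theta\|\le1$. But $G_\theta$ is strictly closer to $\Gamma$ than $G_*$, a contradiction.

Hence one of $\pm G_*$ has the eigenvalue $-1$ with multiplicity at least $p/2\ge c_0r$. ∎

We now choose $\mathcal H$ to exclude the changes of metric to which each point is most sensitive.

**Lemma 2.** *Let $x_1,\dots,x_N\in\mathbb R^r$ with $r\ge CL^3$. There is a linear map into dimension $\lfloor(1-c_0)r\rfloor$ for which*
$$\|\tilde A-A\|\lesssim L^{3/2}\varphi(r)+L^3/r.$$
*If $V\in\mathbb R^{N\times k}$ has orthonormal columns and $r^2\ge4kN/c_0$, the map can also be made to satisfy $\|(\tilde A-A)V\|\lesssim L^3/r$.*

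*Proof.* Write $x_{ij}=x_i-x_j$. For $0\le\delta\le1/(4L)$ and every $i$,
$$\sum_jP_{ij}\|x_{ij}\|^4e^{\delta\|x_{ij}\|^2}\lesssim L^2.\tag{5}$$
Indeed, the terms with $\|x_{ij}\|^2\le4L$ contribute at most $16eL^2$. Each remaining term is $O(1/N)$, because $P_{ij}\le e^{-\|x_{ij}\|^2}$.

For $G\in\mathcal S_r$ define
$$\xi_{ij}=x_{ij}^TGx_{ij},\qquad M(G)=(A_{ij}\xi_{ij})_{i,j},\qquad b(G)_i=\sum_jP_{ij}\xi_{ij},\qquad T_iG=\big(\sqrt{P_{ij}}\,\xi_{ij}\big)_j.$$
By (5), the linear map $T_i:\mathcal S_r\to\mathbb R^N$ has squared Hilbert–Schmidt norm $\sum_jP_{ij}\|x_{ij}\|^4\lesssim L^2$.

Put $q=\lfloor c_0r^2/(2N)\rfloor$, which may be zero. Let $\mathcal H$ be the orthogonal complement of the first $q$ right singular vectors of all the $T_i$. Its codimension is at most $c_0r^2/2$. On $\mathcal H$, every $T_i$ has norm at most
$$\beta=CL/\sqrt{q+1}\lesssim L\min\{1,\sqrt N/r\}.$$
For the second assertion of the lemma, also impose the equations $b(G)=0$ and $M(G)V=0$. There are $N(k+1)\le c_0r^2/2$ of them.

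Take $G=\Gamma_{\mathcal H}$ for the moment. By (1), for $f\in\mathbb R^N$,
$$(M(G)f)_i=\big\langle T_iG,\ (\sqrt{P_{ji}}f_j)_j\big\rangle.$$
Therefore
$$\mathbb E\|M(G)f\|^2\le\frac{\beta^2}{r}\sum_{i,j}P_{ji}f_j^2=\frac{\beta^2}{r}\|f\|^2.$$
Since $M(G)$ is symmetric, this says that $\|\mathbb EM(G)^2\|\le\beta^2/r$. Similarly, $b(G)_i=\langle T_iG,(\sqrt{P_{ij}})_j\rangle$ has variance at most $\beta^2/r$. Finally, $\xi_{ij}/\|x_{ij}\|^2$ has variance at most $1/r$.

By (G2), the seminorm
$$\nu(G)=c\sqrt{\frac rL}\left(\frac{\|M(G)\|+\|b(G)\|_\infty}{\beta}+\max_{x_{ij}\ne0}\frac{|\xi_{ij}|}{\|x_{ij}\|^2}\right)$$
has $\mathbb E\nu(\Gamma_{\mathcal H})\le1$. Lemma 1 now supplies $G\in\mathcal H$ with
$$\|M(G)\|+\|b(G)\|_\infty\lesssim L^{3/2}\varphi(r),\qquad|\xi_{ij}|\le\delta\|x_{ij}\|^2,\qquad\delta=O(\sqrt{L/r}).\tag{6}$$
The assumption on $r$ ensures $\delta\le1/(4L)$.

Set $y_i=(I+G)^{1/2}x_i$. These points lie in a subspace of the required dimension, and $\tilde W_{ij}=W_{ij}e^{-\xi_{ij}}$. Let $\rho_{ij}=e^{-\xi_{ij}}-1+\xi_{ij}\ge0$. By (5) and (6), $\sum_jP_{ij}\rho_{ij}\lesssim L^3/r$. The Schur test with the vector $(\sqrt{d_i})_i$ gives
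$$\|D^{-1/2}\tilde WD^{-1/2}-A+M(G)\|\lesssim L^3/r.$$
The same estimate gives $\tilde d_i/d_i=1-b(G)_i+O(L^3/r)$, and these ratios are $O(1)$. Since $\|\tilde A\|=1$ and
$$D^{-1/2}\tilde WD^{-1/2}=(\tilde DD^{-1})^{1/2}\,\tilde A\,(\tilde DD^{-1})^{1/2},$$
we obtain
$$\|\tilde A-A+M(G)\|\lesssim\|b(G)\|_\infty+L^3/r.$$
Both assertions follow. ∎

### B. The affinity matrix and the spectral coordinates

**Theorem 3.** *For any $x_1,\dots,x_N\in\mathbb R^n$ and any $m\ge1$, there is $\Phi\in\mathbb R^{m\times n}$ such that the points $y_i=\Phi x_i$ satisfy*
$$N^{-1/2}\|\tilde A-A\|_F\le\|\tilde A-A\|\lesssim L^{3/2}\varphi(m)+L^3/m.$$
*If $m\ge C\sqrt{kN}$, then $\Phi$ can also be made to satisfy $\|(\tilde A-A)V_k\|\lesssim L^3/m$.*

*Proof.* The claims are trivial when $m\lesssim L^3$, since $\|\tilde A-A\|\le2$. Otherwise, apply Lemma 2 repeatedly until the dimension is at most $m$. For the second claim, use the original $V_k$ at every step.

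Counted backwards from the last step, the input dimensions are at least $m(1-c_0)^{-j}$ for $j=0,1,\dots$. The errors are therefore dominated by geometric series with the stated sums. ∎

**Corollary 4.** *Suppose $\lambda_k-\lambda_{k+1}\ge\alpha>0$ and $m\ge C\max\{\sqrt{kN},L^3/\alpha^2\}$. Then there are $\Phi\in\mathbb R^{m\times n}$ and an orthogonal $Q$ such that*
$$\|\tilde V_k-V_kQ\|\lesssim\frac{L^3}{\alpha m}.$$
*In particular, this bounds the error in the spectral coordinates of every point.*

*Proof.* Theorem 3 gives $\|\tilde A-A\|\le\alpha/2$. By Weyl's inequality, $\tilde\lambda_{k+1}\le\lambda_k-\alpha/2$. Apply (2) and the second part of Theorem 3. ∎

The corresponding bound for random measurements in [1, Theorem 11] is of order $N/(\alpha\sqrt m)$, times factors depending on the sparsity and diameter.

## V. Perturbation That No Measurements Can Avoid

Fix $1\le m\le N/1024$. Let $B=\max\{2,\lceil1024m^2/N\rceil\}$, so that $B\le2m$. Let $g$ be the smallest perfect square with $g\ge4m/B$. Then
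$$g\ge4,\qquad4m\le gB\le16m,\qquad g^2B\le N/4,\qquad\frac1{B\sqrt g}\asymp\varphi(m).\tag{7}$$
Put $t=\frac12\ln B$. Both constructions use standard basis vectors $e_{ia}$, with $i\in[g]$ and $a\in[B]$, regarded as $g$ groups of size $B$.

### A. Linear measurements

**Theorem 5.** *For $1\le m\le N/1024$ there are $N$ two-sparse points such that every linear map into $\mathbb R^m$ has*
$$\|\tilde A-A\|_F\ge c\sqrt N\varphi(m).$$

*Proof.* Let $K=\lfloor N/(2g^2B)\rfloor$. For each unordered pair $\{i,j\}$ of distinct groups, form $K$ blocks. Each block consists of the $4B$ points
$$o+\sqrt t\,e_u,\qquad o+(\sqrt t+1)e_u,\qquad u\in\{i,j\}\times[B].$$
Here $o$ is $\sqrt{10L}$ times a basis vector used by that block only. Place each leftover point at its own such offset. All degrees then lie in $[1,6]$.

Let $E=\tilde A-A$ and $\tau=\|E\|_F$. Let $\Delta_{pq}$ be the change in the squared distance between points $p$ and $q$. Then
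$$\min\{1,|\Delta_{pq}|\}\lesssim|E_{pq}|/W_{pq}+|E_{pp}|+|E_{qq}|.\tag{8}$$
This follows by taking logarithms in (1) when the right side is below a small constant, and it is trivial otherwise.

Put $z_u=\Phi e_u$. The two points with label $u$ in a block have $\Delta=\|z_u\|^2-1$ and $W=e^{-1}$, and this pair occurs $K(g-1)$ times. For $u\ne v$, the points $o+\sqrt te_u$ and $o+\sqrt te_v$ have $\Delta=t(\|z_u-z_v\|^2-2)$ and $W=1/B$. This pair occurs at least $K$ times, and each point lies in at most $2B$ pairs of this second kind. Squaring and summing (8) gives
$$\sum_u\min\{1,(\|z_u\|^2-1)^2\}\lesssim\frac{\tau^2}{Kg},\qquad\sum_{u\ne v}\min\{1,(\|z_u-z_v\|^2-2)^2\}\lesssim\frac{B^2\tau^2}K.$$

Suppose $\tau^2\le c_1Kg/B$ with $c_1$ small. The first sum forces $\|z_u\|^2\le2$ for all $u$, so the truncations can be removed at the cost of a constant. The Gram matrix $Z$ of the $z_u$ then satisfies
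$$\|Z-I\|_F^2\lesssim B^2\tau^2/K\le c_1gB.$$
But $\operatorname{rank}Z\le m$ implies $\|Z-I\|_F^2\ge gB-m\ge3gB/4$, a contradiction. Hence $\tau^2\gtrsim Kg/B\gtrsim N/(gB^2)$, and (7) finishes the proof. ∎

### B. Arbitrary measurements

A nonlinear map can embed the blocks above independently of one another. To prevent this, we tie the blocks together through heavily weighted points.

**Theorem 6.** *For $1\le m\le N/1024$ there are $N$ three-sparse points, not necessarily distinct, with squared diameter at most $11L$ and $\lambda_2-\lambda_3\ge1/14$, such that all $y_1,\dots,y_N\in\mathbb R^m$ satisfy*
$$\|\tilde A-A\|\ge c\min\Big\{\frac1{L\sqrt m},\frac{\sqrt N}{m^{3/2}}\Big\}.$$

*Proof.* **Step 1: the data.** Let $f_0,f_1,\dots,f_g$ be further standard basis vectors, and put $s=\frac12\ln g$. We use two kinds of *sites*:

- the *hub* $(i,a)$ at $\sqrt s\,f_i+\sqrt t\,e_{ia}$, occupied by $\sqrt g$ data points;
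- for $j\ne i$, the *satellite* $(i,j,a)$ at $\sqrt s\,(f_i+f_j)+\sqrt t\,e_{ia}$, occupied by one data point.

This uses at most $2g^2B\le N/2$ points. Place the rest at $\sqrt{10L}f_0$, where they form a second cluster. Every site has squared norm at most $L/2$, which gives the diameter bound. Write $x_u$ for the location of site $u$, $\mu_u$ for its multiplicity, and $w_{uv}=e^{-\|x_u-x_v\|^2}$.

Each $w_{uv}$ is a product of two factors. The $f$-coordinates contribute $g^{-1/2}$ for each coordinate in which the sites differ. The $e$-coordinates contribute $1$ if the sites share the vector $e_{ia}$, and $1/B$ otherwise. Bounding the latter by $1/B$ plus an indicator gives the following upper bounds on the degrees within the first cluster.

| Degree of | from satellites | from hubs |
|---|---|---|
| a satellite | $7+2$ | $3+1$ |
| a hub point | $3\sqrt g+\sqrt g$ | $2\sqrt g+\sqrt g$ |

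Weights between the two clusters are at most $N^{-10}$. Hence
$$\mu_u\le d_u\le14\mu_u.\tag{9}$$

All coordinates are nonnegative, so
$$w_{uv}\ge e^{-\|x_u\|^2-\|x_v\|^2}=\frac{\mu_u\mu_v}{g^2B}.$$
The random walk on the first cluster alone therefore moves from anywhere to each given hub point with probability at least $\sqrt g/(13g^2B)$. There are $g^{3/2}B$ hub points, so all rows of its transition matrix share mass $1/13$. Its second eigenvalue is thus at most $12/13$. The second cluster alone has an affinity matrix of rank one. Restoring the weights between the clusters changes $A$ by at most $N^{-8}$ in norm. This proves $\lambda_2-\lambda_3\ge1/14$.

**Step 2: replacing each site by one point.** Let $\epsilon=\|\tilde A-A\|$. By (7), it suffices to derive a contradiction from
$$\epsilon\le c_1\min\Big\{\frac1{B\sqrt g},\frac1{L\sqrt{gB}}\Big\}\tag{10}$$
for a small absolute $c_1$. The implied constants below do not depend on $c_1$.

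Let $I_u$ be the set of data indices at site $u$, and let $\mathbf 1_u$ be its indicator vector, normalized to unit length. Put
$$\bar A_{uv}=\mathbf 1_u^TA\mathbf 1_v,\qquad\hat A_{uv}=\mathbf 1_u^T\tilde A\mathbf 1_v,\qquad E=\hat A-\bar A.$$
We have $\bar A_{uv}=w_{uv}\sqrt{\mu_u\mu_v/(d_ud_v)}$, and the vectors $\mathbf 1_u$ are orthonormal. Thus
$$\frac{w_{uv}}{14}\le\bar A_{uv}\le w_{uv},\qquad w_{uv}=\frac{\bar A_{uv}}{\sqrt{\bar A_{uu}\bar A_{vv}}},\qquad\sum_vE_{uv}^2\le\epsilon^2\ \text{ for each }u.\tag{11}$$

The compression may separate the points of a hub. We claim that there are nevertheless points $z_u\in\mathbb R^m$ such that $\Delta_{uv}=\|z_u-z_v\|^2-\|x_u-x_v\|^2$ satisfies
$$|\Delta_{uv}|\lesssim\frac{|E_{uv}|}{w_{uv}}+L\epsilon\qquad\text{whenever }w_{uv}\ge\frac1{B\sqrt g}.\tag{12}$$

For $p,q\in I_u$ we have $A_{pq}=1/d_u$. By (9) and (10), $\tilde A_{pq}=(1+O(c_1/L))/d_u$. Taking $p=q$ gives $\tilde d_p\asymp\mu_u$, and (1) then gives $\|y_p-y_q\|^2\le1/L$.

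Let $z_u$ maximize the function
$$z\mapsto\sum_{p\in I_u}(\mu_u\tilde d_p)^{-1/2}e^{-\|y_p-z\|^2}.$$
Let $\omega_p$ be the terms of this sum at $z_u$, let $\kappa_u$ be their total, and put $\eta_p=y_p-z_u$. The gradient vanishes at $z_u$, so $\sum_p\omega_p\eta_p=0$. In particular $z_u$ lies in the convex hull of these $y_p$, and
$$\|\eta_p\|^2\le1/L,\qquad\omega_p\asymp1/\mu_u,\qquad\kappa_u\asymp1.$$
Let $\eta$ be the centered random vector that equals $\eta_p$ with probability $\omega_p/\kappa_u$.

We next show that $\eta$ has small variance in every direction. Fix a unit vector $\theta$. Define $h_p=\omega_p\langle\theta,\eta_p\rangle$ on $I_u$ and $h_p=0$ elsewhere. The entries of $h$ sum to zero, and the columns of $A$ indexed by $I_u$ coincide, so $Ah=0$. On $I_u\times I_u$,
$$\tilde A_{pq}=\mu_u\,\omega_p\omega_q\,e^{2\langle\eta_p,\eta_q\rangle}.$$
The matrix with entries $e^{2\langle\eta_p,\eta_q\rangle}-2\langle\theta,\eta_p\rangle\langle\theta,\eta_q\rangle$ is positive semidefinite, by the power series of the exponential and the Schur product theorem. Hence
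$$\epsilon\|h\|^2\ge h^T\tilde Ah\ge2\mu_u\|h\|^4.$$
It follows that
$$\mathbb E\langle\theta,\eta\rangle^2\lesssim\mu_u\|h\|^2\le\epsilon/2.\tag{13}$$

Now take sites $u,v$ as in (12), allowing $u=v$. Let $\eta,\eta'$ be independent random vectors as above for $u$ and $v$, and put $\zeta=z_u-z_v$. Expanding the squared distances gives
$$\hat A_{uv}=\kappa_u\kappa_v\,e^{-\|\zeta\|^2}\,\mathbb Ee^{Y},\qquad Y=-2\langle\zeta,\eta-\eta'\rangle+2\langle\eta,\eta'\rangle.$$
Here $\mathbb EY=0$ and $|Y|\le4\|\zeta\|/\sqrt L+2$. By (13), $\mathbb EY^2\lesssim(1+\|\zeta\|^2)\epsilon$.

By (10) and (11), $|E_{uv}|\le\bar A_{uv}/2$, so $\hat A_{uv}\gtrsim1/N$. This forces $\|\zeta\|^2\lesssim L$. Consequently $|Y|=O(1)$ and $1\le\mathbb Ee^Y\le1+O(L\epsilon)$. Applying this to $(u,v)$, $(u,u)$ and $(v,v)$ yields
$$\ln\frac{\hat A_{uv}}{\sqrt{\hat A_{uu}\hat A_{vv}}}=-\|z_u-z_v\|^2+O(L\epsilon).$$
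Subtracting the corresponding exact identity in (11) proves (12).

**Step 3: summing the errors.** Define the families of sites
$$H_i=\{(i,a):a\in[B]\},\qquad S_{ij}=\{(i,j,a):a\in[B]\}.$$
For two families $F,F'$, let $\Delta(F,F')$ be the corresponding $B\times B$ block of $\Delta$. Put
$$\Xi=g^2B^2(B+L^2)\epsilon^2.$$
We claim that
$$\sum_{i\ne j}\|\Delta(F,F')\|_F^2\lesssim\Xi\tag{14}$$
for each of the five choices
$$(F,F')=(H_i,H_i),\quad(S_{ij},S_{ij}),\quad(S_{ij},S_{ji}),\quad(S_{ij},H_i),\quad(S_{ij},H_j).$$

In every case, the term $L\epsilon$ in (12) contributes $O(g^2B^2L^2\epsilon^2)$. In the first three cases, $w_{uv}\ge1/B$ and the sum involves at most $g^2B$ rows of $E$, counted with repetition. By (11), the other term contributes $O(B^2\cdot g^2B\epsilon^2)$. In the last two cases we only have $w_{uv}\ge1/(B\sqrt g)$. However, the entries involved are distinct and lie in the $gB$ hub columns of $E$. They therefore contribute $O(gB^2\cdot gB\epsilon^2)$. This proves (14).

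The diagonal entries of $\Delta(S_{ij},H_i)$ have the larger weight $w_{uv}=g^{-1/2}$. The same count, with the Cauchy–Schwarz inequality, gives
$$\sum_{i\ne j}\big(\operatorname{tr}\Delta(S_{ij},H_i)\big)^2\lesssim B\,(g\cdot gB\epsilon^2+g^2BL^2\epsilon^2)\lesssim\Xi.\tag{15}$$

**Step 4: the rank argument.** Let $J$ be the orthogonal projection of $\mathbb R^B$ onto the vectors with zero sum. For a family $F$, let $U(F)$ be $J$ times the $B\times m$ matrix with rows $z_u$, $u\in F$. Centering the rows and columns of the squared distance matrix gives
$$U(F)U(F')^T=-\tfrac12J\Delta(F,F')J+\begin{cases}tJ&\text{if }F,F'\text{ have the same first index},\\0&\text{otherwise.}\end{cases}\tag{16}$$

Write $U_i=U(H_i)$, $U_{ij}=U(S_{ij})$ and $R_{ij}=U_{ij}-U_i$. When $\|R_{ij}\|_F^2$ is expanded by (16), the terms $tJ$ cancel:
$$\|R_{ij}\|_F^2=-\tfrac12\operatorname{tr}\Big(J\big[\Delta(S_{ij},S_{ij})-2\Delta(S_{ij},H_i)+\Delta(H_i,H_i)\big]\Big).$$
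Every $B\times B$ matrix $X$ satisfies $|\operatorname{tr}JX|\le|\operatorname{tr}X|+\|X\|_F$. The first and third blocks have zero diagonal. So (14) and (15) give
$$\sum_{i\ne j}\|R_{ij}\|_F^4\lesssim\Xi.\tag{17}$$

Hubs in different groups have weight $1/(gB)$, which is too small for (12). Their inner products are recovered instead from the identity
$$U_iU_j^T=U_{ij}U_j^T+U_iU_{ji}^T-U_{ij}U_{ji}^T+R_{ij}R_{ji}^T\qquad(i\ne j).$$
The first three terms are controlled by (14) and (16). The last is controlled by (17), because
$$\|R_{ij}R_{ji}^T\|_F^2\le\tfrac12\big(\|R_{ij}\|_F^4+\|R_{ji}\|_F^4\big).$$
Thus $\sum_{i\ne j}\|U_iU_j^T\|_F^2\lesssim\Xi$. By (14) and (16), we also have $\sum_i\|U_iU_i^T-tJ\|_F^2\lesssim\Xi$.

Stack $U_1,\dots,U_g$ into a matrix $U\in\mathbb R^{gB\times m}$. Using (10), we have shown that
$$\|UU^T-t\,I_g\otimes J\|_F^2\lesssim\Xi\le2c_1^2gB.$$
On the other hand, $UU^T$ has rank at most $m$, while $I_g\otimes J$ is a projection of rank $g(B-1)$. By the Eckart–Young theorem and (7), the left side is at least
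$$t^2\big(g(B-1)-m\big)\ge t^2gB/4.$$
Since $t\ge\frac12\ln2$, this is a contradiction for small $c_1$. ∎
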